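# Online Brokerage with Many Traders and a Moving Market Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a broker who repeatedly posts one price to $n\ge2$ traders, each ready to buy or to sell, and who sees only the side each trader takes. Valuations equal a hidden market value plus i.i.d. zero-mean noise, whose unknown density is bounded by $M$. The market value may depend on adversarial contexts or drift adversarially. For every fixed $n$, we determine the minimax regret in gain from trade over $T$ rounds, up to logarithmic factors.

- If the market value is linear in a $d$-dimensional context, the regret is $\sqrt{MT}+d^{2/3}T^{1/3}$ with two or three traders, and $\sqrt T+d^{2/3}T^{1/3}$ with four or more. The best earlier guarantee, for two traders, was $\sqrt{MdT}$.
- If it is Lipschitz in a context of dimension $d\ge2$, the regret for fixed $M$ is $T^{d/(d+2)}$, the same as if all valuations were disclosed. The best earlier guarantee was $T^{(d+2)/(d+4)}$.
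- If it follows an arbitrary path of total variation $D$, the regret for fixed $M$ is $\sqrt T+D^{4/7}T^{3/7}$.

One algorithm, which reads one bit per round, attains all these rates. Finally, in a stationary market with disclosed valuations, four traders allow regret $O(\log T)$ uniformly over all atomless distributions. This is impossible with two.

## 1 Introduction

A broker in an over-the-counter market must find a price at which her clients will trade with one another. She usually serves several clients at once, the value of the asset moves, and the clients do not tell her what the asset is worth to them.

Bolić, Cesari and Colomboni [1] cast this task as an online learning problem with two traders per round and i.i.d. valuations. They showed that the best price is the mean valuation, and that the optimal regret of posted prices is $\sqrt{MT}$. They asked what happens with contexts, with several traders per round, and between the stationary and the adversarial regimes. Contexts were later studied for two traders [2, 3]. To our knowledge, the other two questions have remained open.

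We answer the three questions together. With four or more traders the mean is in general no longer optimal, so the problem does not reduce to estimating it. Yet learning becomes easier, because the dependence on $M$ drops from polynomial to logarithmic. Our method also improves the known guarantees for two traders.

### 1.1 Setting

Fix $n\ge2$, $T\ge4$ and $M\ge2$. An adversary chooses contexts $x_t\in\mathcal X$ and market values $m_t\in[0,1]$ in advance. In each round $t\le T$:

1. $n$ traders arrive with private valuations $V_{t,i}=m_t+\xi_{t,i}\in[0,1]$.
2. The broker sees $x_t$ and posts a price $P_t\in[0,1]$.
3. The $K$ traders with $V_{t,i}\le P_t$ each offer one unit, and the others each demand one. Then $\min(K,n-K)$ units are traded at price $P_t$. The traders served on the longer side are chosen uniformly at random.
4. The broker receives feedback.

The $\xi_{t,i}$ are i.i.d. with mean zero and an unknown distribution function $F$. Except in Section 4.1, $F$ has a density bounded by $M$. Under *$n$-bit feedback* the broker sees the bits $\mathbb I\{V_{t,i}\le P_t\}$. Under *full feedback* she sees the valuations.

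Let $\mathrm{GFT}_t(p)$ be the sum of the traders' utilities at price $p$. The benchmark is the best price for each round:
$$R_T=\sum_{t=1}^T\max_{p\in[0,1]}\mathbb E[\mathrm{GFT}_t(p)]-\mathbb E\sum_{t=1}^T\mathrm{GFT}_t(P_t).$$

We consider four kinds of market. Each comes with parameters $(D,\alpha)$, where $1\le D\le T$ and $\alpha\ge0$.

- *Stationary*, with parameters $(1,0)$: $m_t$ is constant. For $n=2$ this is the setting of [1].
- *Linear*, with parameters $(d,0)$: $m_t=\theta^\top x_t$, where $\theta,x_t\in[0,1]^d$.
- *Lipschitz*, with parameters $(1,d)$: $m_t=f(x_t)$, where $f$ is $1$-Lipschitz on $([0,1]^d,\|\cdot\|_\infty)$.
- *Drifting*, with any parameters $(D,\alpha)$: $x_t=t$, and $\sum_i|m_{t_{i+1}}-m_{t_i}|^\alpha\le D$ for all $t_1<t_2<\cdots$. We set $0^0=0$, so $\alpha=0$ counts jumps.

The broker knows $n$, $T$, $M$, the kind of market and its parameters.

### 1.2 Overview of Our Contributions

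Let $\kappa=M$ if $n\le3$, and $\kappa=1$ if $n\ge4$. Under $n$-bit feedback, our algorithm has regret
$$\widetilde O\Big(\sqrt{\kappa T}+T\,(D/T)^{\frac4{6+\alpha}}+T\,(M^\alpha D/T)^{\frac2{2+\alpha}}\Big)\tag{1}$$
in all four kinds of market (Corollary 1). Here $\widetilde O$ hides powers of $\log(MT)$ and factors depending on $n$ and $\alpha$. This follows from a bound for arbitrary classes of market values in terms of their covering numbers (Theorem 2).

For $M\ge4$ and $T\ge\kappa^3$, we prove a lower bound that matches (1) except for the factor $M^\alpha$ in the last term (Corollary 2). The resulting rates are below. In the rows marked †, $M$ is treated as a constant.

| Market | Minimax regret | Earlier guarantee ($n=2$) |
|---|---|---|
| Stationary | $\sqrt{\kappa T}$ | $\sqrt{MT}$ [1] |
| Linear | $\sqrt{\kappa T}+d^{2/3}T^{1/3}$ | $\sqrt{MdT}$ [2] |
| Lipschitz † | $\sqrt T+T^{d/(d+2)}$ | $T^{(d+2)/(d+4)}$ [3] |
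| $D$ jumps | $\sqrt{\kappa T}+D^{2/3}T^{1/3}$ | |
| Total variation $D$ † | $\sqrt T+D^{4/7}T^{3/7}$ | |
| Drifting with $\alpha=2$ † | $\sqrt{DT}$ | |

Three consequences stand out.

- **Four traders remove the polynomial dependence on $M$** when $\alpha=0$. A logarithmic dependence is necessary (Theorem 5). In a stationary market with full feedback, no density bound is needed at all (Theorem 4).
- **A moderately complex market costs no more than a stationary one.** This covers up to $T^{1/4}$ features or adversarial jumps.
- **For $\alpha\ge2$ and fixed $M$, one bit per round is as good as full feedback**, up to logarithmic factors.

The bounds of [2, 3] also allow the noise law to change arbitrarily over time, and they are tight in that model. With four or more traders, that model is unlearnable. With two or three, our bounds survive changes of the noise law that preserve $\mathbb P[\xi_{t,i}\le0]$. See Remark 1.

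### 1.3 Techniques and Challenges

**A saddle point.** The expected gain from trade is not concave in the price. We write it through a function $\Gamma(u,z)$ of a *target* probability $u$ that a trader sells, and of the offset $z=p-m_t$. The optimal price and its selling probability form a saddle point of $\Gamma$ (Theorem 1). For $n\le3$, the function is linear in $u$. For $n\ge4$, rationing makes the choice of $u$ a mixable prediction game, whatever the distribution.

**Two sources of information.** A price near the optimum is cheap, but it reveals only one value of $F$. A uniformly random price reveals global information, but it costs a constant. The algorithms of [1, 2, 3] learn only from costly exploration rounds. We use those rounds to learn one number, the optimal target, and a coarse estimate of $m_t$. The cheap rounds do the rest.

**Tracking a quantile without a density lower bound.** Where $F$ is nearly flat, the cheap rounds barely locate the price. We therefore add a weak pull toward the coarse estimate. The price is then chosen so that a population of bettors cannot gain, in aggregate, by betting on the resulting residual. Each inequality in the analysis comes from one family of bets.

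### 1.4 Related Work

The study of bilateral trade goes back to Myerson and Satterthwaite [6]. Lu and Robert [7] design mechanisms for traders without fixed roles. Kang and Vondrák [8] show that the mean is the best fixed price for an identically distributed buyer and seller, and they study the efficiency of fixed prices in larger markets. These works assume known distributions.

The closest works are [1, 2, 3], discussed above. Zhao [5] treats heavy-tailed valuations in two-trader brokerage under full feedback. Cesari and Colomboni [4] maximize the *number* of trades between two traders. Their optimal price is the median, and their dependence on $M$ is also at most logarithmic. For the gain from trade with $n\ge4$, the optimal quantile is itself unknown and depends on the whole distribution.

For traders with fixed roles, regret rates are established in [9, 10, 11]. Larger markets are considered in [12, 13], and perturbed markets in [14].

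We use several known tools:

- Choosing a prediction that neutralizes a mixture of bets is the defensive forecasting of Vovk, Takemura and Shafer [15].
- Our target learner is Vovk's aggregating algorithm [17], or gradient ascent with the step sizes of [18].
- The multiscale bets adapt chaining for online regression [19].
- Solving a game by two no-regret learners follows [20], and identity (3) is in the spirit of fractional programming [21].
- Estimating expectations with uniformly random prices appears in [2, 9].

## 2 Structural Results

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line, and $L=64\sqrt n$. For $K\sim\mathrm{Bin}(n,u)$, define
$$\phi(u)=\mathbb E\min(K,n-K),\qquad\psi(u)=\frac{nu(1-u)}{\phi(u)},\qquad\beta_+(u)=\frac u{\psi(u)},\qquad\beta_-(u)=\frac{1-u}{\psi(u)}.$$
If each trader sells with probability $u$, then $\beta_+(u)$ and $\beta_-(u)$ are the probabilities that a given buyer and a given seller are served. The next lemma is proved in Appendix A.

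**Lemma 1 (Rationing).** *The function $\psi$ extends smoothly to $[0,1]$ and is symmetric about $1/2$. Moreover:*

1. *$\max(u,1-u)\le\psi(u)\le1$, $|\psi'|\le1$ and $0\le\psi''\le L$. If $n\le3$, then $\psi\equiv1$. If $n\ge4$, then $\psi''>0$ on $(0,1)$.*
2. *$0\le\pm\beta_\pm'\le4$ and $|\beta_\pm''|\le L$.*
3. *If $n\ge4$, then for every probability measure $\pi$ on $[0,1]$ there is $u\in[0,1]$ such that $e^{\beta_\pm(u)/10}\ge\int e^{\beta_\pm/10}\,d\pi$ for both signs.*

Let $A(z)=\mathbb E(\xi-z)_+$ and $B(z)=\mathbb E(z-\xi)_+$, and set
$$\Gamma(u,z)=\beta_+(u)A(z)+\beta_-(u)B(z),\qquad G(z)=\Gamma(F(z),z).$$
The rest of this section needs only that $F$ is continuous.

**Lemma 2 (Representation).** *For $p\in[0,1]$, we have $\mathbb E[\mathrm{GFT}_t(p)]=nG(p-m_t)\in[0,n]$.*

*Proof.* Let $z=p-m_t$ and $u=F(z)$. If $u\in\{0,1\}$, both sides vanish. Otherwise, condition on each trader's side and on who is served. A served buyer gains $A(z)/(1-u)$ on average, and a served seller gains $B(z)/u$. The expected number of trades is $\phi(u)$, which gives the formula. Finally, $\beta_\pm\le1$ and $A(z)+B(z)\le1$. ∎

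**Theorem 1.** *There is $z^*$ in the convex hull of the support of $\xi$ such that, with $u^*=F(z^*)$ and $G^*=G(z^*)$,*
$$z^*=-G^*\psi'(u^*).\tag{2}$$
*For any such $z^*$, define the nonnegative functions*
$$\Pi(z)=\int_{z^*}^z(F(y)-u^*)\,dy,\qquad\Delta(u)=\psi(u)-\psi(u^*)-\psi'(u^*)(u-u^*).$$
*Then, for all $u$ and $z$,*
$$\Gamma(u,z)-G^*=\frac{\Pi(z)-(u-u^*)(z-z^*)-G^*\Delta(u)}{\psi(u)},\tag{3}$$
*and*
$$\int_{z^*}^z(y-z^*)\,dF(y)\ \le\ G^*-G(z)\ \le\ 2(F(z)-u^*)(z-z^*)+2G^*\Delta(F(z)).\tag{4}$$
*In particular, $m_t+z^*$ is an optimal price in round $t$.*

*Proof.* The map $z\mapsto z+G(z)\psi'(F(z))$ is continuous. Since $G$ vanishes at both ends of the support, the map is negative at the left end and positive at the right end. This gives (2).

From $A(z)-B(z)=-z$ we get $\psi(u)\Gamma(u,z)=B(z)-uz$. Since $B'=F$,
$$B(z)-uz=G^*\psi(u^*)+\Pi(z)-(u-u^*)(z-z^*)-(u-u^*)z^*.$$
Substituting (2) in the last term and subtracting $G^*\psi(u)$ yields (3).

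Now take $u=F(z)$. Integration by parts gives
$$(F(z)-u^*)(z-z^*)-\Pi(z)=\int_{z^*}^z(y-z^*)\,dF(y)\ge0.$$
Then (4) follows from $1/2\le\psi\le1$. ∎

For $n\le3$, equation (2) says that the mean is optimal. In general $\psi'\le0$ on $[0,1/2]$ and $\psi'\ge0$ on $[1/2,1]$, so the optimal price lies between the mean and a median.

## 3 $n$-Bit Feedback

### 3.1 Upper Bound

The algorithm takes the following inputs:

- a parameter $\lambda\in(0,1/2]$;
- scales $\varepsilon_0\ge\dots\ge\varepsilon_J>0$, with $J\ge1$;
- finite sets $\mathcal F_0,\dots,\mathcal F_J$ of functions $\mathcal X\to[0,1]$;
- numbers $H_0\le\dots\le H_J$ with $H_j\ge\log(2^jT|\mathcal F_j|)$.

It has three components.

**The value learner** outputs an estimate $\hat m_t\in[0,1]$. It is the exponentially weighted average of the predictions $f(x_t)$, $f\in\mathcal F_0$, with square loss and rate $1/2$. On any sequence of outcomes in $[0,1]$, its total square loss exceeds that of each $f\in\mathcal F_0$ by at most $2\log|\mathcal F_0|$ [16, Section 3.3].

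**The target learner** outputs a target in $[0,1]$. It then receives a pair $(X^+,X^-)\in\{(0,0),(1,0),(0,1)\}$, which defines the gain function $g=X^+\beta_++X^-\beta_-$.

**Lemma 3.** *There is a deterministic target learner such that, on any sequence of at most $T$ pairs and for every $v\in[0,1]$,*
$$\sum_s\big(g_s(v)-g_s(u_s)\big)\le C\kappa\log T+\frac{\mathbb I\{n\le3\}}{12M}\sum_s(u_s-v)^2.$$

*Proof.* For $n\ge4$, give each $v\in\{0,1/T,\dots,1\}$ the weight $\exp(\sum_{i<s}g_i(v)/10)$. Let $u_s$ be the point that Lemma 1(3) assigns to the normalized weights. At step $s$, the total weight grows by a factor of at most $e^{g_s(u_s)/10}$. So the regret to each grid point is at most $10\log(T+1)$. Rounding $v$ costs at most $4$.

For $n\le3$, each $g_s$ is affine with slope in $[-1,1]$. Projected gradient ascent with step $\eta_s=6M/s$ satisfies
$$g_s(v)-g_s(u_s)\le\frac{(u_s-v)^2-(u_{s+1}-v)^2}{2\eta_s}+\frac{\eta_s}2.$$
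Summing over $s$ proves the claim. ∎

**The bettors** determine the price. From now on $u_t$ denotes the target in force in round $t$, and $\psi_t=\psi(u_t)$. A *bet* $\chi$ prescribes a stake $\chi_t(p)\in[-1/4,1/4]$ for each round $t$ and price $p$. With $\mathcal G=\{i/T:i\in\mathbb Z\}$, we use four families.

| Family | Stake $\chi_t(p)$ | Parameters |
|---|---|---|
| Target | $\frac1{32}\psi_t\,(\theta-u_t)$ | $\theta\in\mathcal G\cap[0,1]$ |
| Level | $\frac\lambda{16}(p-f(x_t)-\theta)$ | $f\in\mathcal F_0$, $\theta\in\mathcal G\cap[-1,1]$ |
| Link | $\eta_j(f(x_t)-f'(x_t))$ | $1\le j\le J$, $f\in\mathcal F_{j-1}$, $f'\in\mathcal F_j$ |
| Threshold | $\frac{sy}{32L}\psi_t\,\mathbb I\{s(p-f(x_t)-\theta)>0\}$ | $s=\pm1$, $y\in\mathcal G\cap(0,2]$, $f\in\mathcal F_J$, $\theta\in[-2,2]$ |

Here $\eta_j=\min\{1/4,\ \sqrt{H_j/T}/\varepsilon_{j-1}\}$. The prior $\pi$ gives mass $1/4$ to each family. The index $j$ has probability proportional to $2^{-j}$, and all other parameters are uniform.

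Every bet starts with wealth $W_1(\chi)=1$. The aggregate stake is
$$\Sigma_t(p)=\int W_t(\chi)\,\chi_t(p)\,d\pi(\chi).$$
It is continuous in $p$, because the thresholds have a continuous prior.

> **Algorithm 1 (Target-and-Bet).** In each round $t$:
>
> 1. Observe $x_t$. Obtain $\hat m_t$ and $u_t$ from the two learners.
> 2. If $\Sigma_t(0)\ge0$, let $Q_t=0$. Otherwise, if $\Sigma_t(1)\le0$, let $Q_t=1$. Otherwise, let $Q_t$ be the smallest zero of $\Sigma_t$.
> 3. With probability $\lambda^2$, *explore*: post a uniform $P_t\in[0,1]$. Otherwise post $P_t=Q_t$. Observe $I_t=\mathbb I\{V_{t,1}\le P_t\}$.
> 4. If exploring, give the outcome $1-I_t$ to the value learner. Give the pair $\big((1-I_t)\mathbb I\{P_t>Q_t\},\ I_t\mathbb I\{P_t\le Q_t\}\big)$ to the target learner.
> 5. If not exploring, multiply the wealth of every bet by $1+\chi_t(Q_t)Y_t$, where
> $$Y_t=\frac{I_t-u_t}{\psi_t}+\lambda(Q_t-\hat m_t).$$

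**Theorem 2.** *Suppose that for each $j$, some $f_j\in\mathcal F_j$ satisfies $\sum_t(f_j(x_t)-m_t)^2\le T\varepsilon_j^2$. Then Algorithm 1 has $R_T\le Cn^{3/2}\mathcal B$, where*
$$\mathcal B=\lambda^2T+\frac{\kappa\log T}{\lambda^2}+\frac{H_0}\lambda+\lambda T\varepsilon_0^2+\sum_{j=1}^J\big(\varepsilon_{j-1}\sqrt{TH_j}+H_j\big)+M^2T\varepsilon_J^2+(H_J+\log M)\log T.$$

For a process $X_t$, write $\langle X\rangle=\mathbb E\sum_{t\le T}X_t$. Let $z_t=Q_t-m_t$ and
$$\bar Y_t=\frac{F(z_t)-u_t}{\psi_t}+\lambda(Q_t-\hat m_t).$$
This is the mean of $Y_t$ given the past and given that round $t$ does not explore. By Lemma 1, $|Y_t|\le2$ and $|\bar Y_t|\le2$. Stakes are evaluated at $Q_t$ from now on.

**Lemma 4 (Betting).** *Every set $\mathcal A$ of bets with $\pi(\mathcal A)>0$ contains a bet $\chi$ such that*
$$\langle\chi\bar Y\rangle\le4\langle\chi^2\rangle+2\log(1/\pi(\mathcal A)).$$

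*Proof.* In a round without exploration, the total wealth $\int W_t\,d\pi$ changes by $\Sigma_t(Q_t)Y_t$. This is almost surely nonpositive. Indeed, $Q_t=0$ forces $I_t=0$ and $Y_t\le0$, while $Q_t=1$ forces $I_t=1$ and $Y_t\ge0$. In the remaining case $\Sigma_t(Q_t)=0$. Hence $\int W_{T+1}\,d\pi\le1$.

By Jensen's inequality, the $\pi$-average of $\log W_{T+1}$ over $\mathcal A$ is at most $\log(1/\pi(\mathcal A))$. On the other hand, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So every bet satisfies
$$\mathbb E\log W_{T+1}(\chi)\ge(1-\lambda^2)\big(\langle\chi\bar Y\rangle-4\langle\chi^2\rangle\big).$$
Average over $\mathcal A$ and use $1-\lambda^2\ge1/2$. ∎

*Proof of Theorem 2.* Write $f_j$ for $f_j(x_t)$, and set
$$a_t=F(z_t)-u^*,\qquad b_t=z_t-z^*,\qquad w_t=u_t-u^*,\qquad\zeta_t=f_J-m_t.$$
Since $F$ is nondecreasing and $M$-Lipschitz, we have $a_t^2\le Ma_tb_t$ and $0\le\Pi(z_t)\le a_tb_t$. By Lemma 2 and (4),
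$$R_T/n\le\lambda^2T+2\langle ab\rangle+2G^*\langle\Delta(F(z))\rangle.\tag{5}$$

In an exploration round, $1-I_t$ has conditional mean $m_t$. The pair given to the target learner has conditional mean $(A(z_t),B(z_t))$. Take expectations in the guarantees of the two learners and divide by $\lambda^2$. We obtain
$$\langle(\hat m-m)^2\rangle\le T\varepsilon_0^2+2H_0/\lambda^2,\tag{6}$$
and, for every fixed $v\in[0,1]$,
$$\langle\Gamma(v,z)-\Gamma(u,z)\rangle\le C\mathcal B+\frac{\mathbb I\{n\le3\}}{12M}\langle(u-v)^2\rangle.\tag{7}$$

Below we apply Lemma 4 to single bets with $\theta=u^*$ or $\theta=z^*$. Rounding $\theta$ to $\mathcal G$ changes the resulting inequalities by at most a universal constant, which we absorb.

**Step 1: the target stays near $u^*$.** The target bet with $\theta=u^*$ gives
$$\langle-\psi w\bar Y\rangle\le\tfrac18\langle w^2\rangle+C\log T.$$
Since $\psi_t\bar Y_t=a_t-w_t+\lambda\psi_t(Q_t-\hat m_t)$, we also have
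$$-\psi_tw_t\bar Y_t\ge w_t^2-|w_t|(|a_t|+\lambda)\ge\tfrac12w_t^2-a_t^2-\lambda^2.$$
Combine the two, and use $\bar Y_t^2\le12a_t^2+12w_t^2+3\lambda^2$. This yields
$$\langle w^2\rangle\le3M\langle ab\rangle+C\mathcal B,\qquad\langle\bar Y^2\rangle\le48M\langle ab\rangle+C\mathcal B.\tag{8}$$

**Step 2: the price error has small correlation with $\bar Y$.** Decompose
$$b_t=(Q_t-f_0-z^*)+\sum_{j=1}^J(f_{j-1}-f_j)+\zeta_t.$$
For the first part, the level bet with parameters $(f_0,z^*)$ gives
$$\langle(Q-f_0-z^*)\bar Y\rangle\le\frac\lambda4\langle(Q-f_0-z^*)^2\rangle+\frac{CH_0}\lambda\le\frac\lambda2\langle b^2\rangle+C\mathcal B.$$
For the second part, note that $\langle(f_{j-1}-f_j)^2\rangle\le4T\varepsilon_{j-1}^2$. The link bets give
$$\langle(f_{j-1}-f_j)\bar Y\rangle\le16\eta_jT\varepsilon_{j-1}^2+\frac{CH_j}{\eta_j}\le C\big(\varepsilon_{j-1}\sqrt{TH_j}+H_j\big).$$
For the third part, (8) gives
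$$\langle\zeta\bar Y\rangle\le\frac{\langle\bar Y^2\rangle}{192M}+48MT\varepsilon_J^2\le\tfrac14\langle ab\rangle+C\mathcal B.$$
Altogether, $\langle b\bar Y\rangle\le\frac\lambda2\langle b^2\rangle+\frac14\langle ab\rangle+C\mathcal B$.

In the other direction, $Q_t-\hat m_t=z^*+b_t+(m_t-\hat m_t)$, so
$$b_t\bar Y_t\ge\frac{b_t(a_t-w_t)}{\psi_t}+\lambda z^*b_t+\frac\lambda2b_t^2-\frac\lambda2(m_t-\hat m_t)^2.$$
Using (6), we conclude that
$$\Big\langle\frac{b(a-w)}\psi+\lambda z^*b\Big\rangle\le\tfrac14\langle ab\rangle+C\mathcal B.\tag{9}$$

**Step 3: the cross terms cancel.** By (2), $z^*>0$ implies $u^*<1/2$, and $z^*<0$ implies $u^*>1/2$. Also $|\lambda z^*|\le1/2$. So the continuous map $v\mapsto u^*+\lambda z^*\psi(v)$ sends $[0,1]$ into itself. Let $v$ be a fixed point. By (3),
$$\Gamma(v,z_t)-\Gamma(u_t,z_t)=\frac{\Pi(z_t)-G^*\Delta(v)}{\psi(v)}-\lambda z^*b_t+\frac{w_tb_t+G^*\Delta(u_t)-\Pi(z_t)}{\psi_t}.$$
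Adding the summand of (9) cancels both $\lambda z^*b_t$ and $w_tb_t/\psi_t$. What remains is
$$\frac{a_tb_t-\Pi(z_t)+G^*\Delta(u_t)}{\psi_t}+\frac{\Pi(z_t)-G^*\Delta(v)}{\psi(v)}\ \ge\ a_tb_t+G^*\Delta(u_t)-L\lambda^2.$$
Here we used $0\le\Pi(z_t)\le a_tb_t$, $1/2\le\psi\le1$, $G^*\le1$ and $\Delta(v)\le L\lambda^2/2$.

If $n\le3$, then $v=u^*$, and (8) bounds the last term of (7) by $\frac14\langle ab\rangle+C\mathcal B$. If $n\ge4$, that term is absent. In both cases, the sum of (7) and (9) gives
$$\tfrac12\langle ab\rangle+G^*\langle\Delta(u)\rangle\le CL\mathcal B.\tag{10}$$
For $n\le3$ we have $\Delta\equiv0$, so (5) and (10) finish the proof.

**Step 4: from the target to the selling probability.** It remains to compare $\Delta(F(z_t))$ with $\Delta(u_t)$ without losing a factor $M$. Let $\tilde u_t=F(Q_t-f_J)$. Then $|\tilde u_t-F(z_t)|\le M|\zeta_t|$, and
$$\psi_t\bar Y_t=\tilde u_t-u_t+\rho_t\quad\text{with}\quad|\rho_t|\le M|\zeta_t|+\lambda.$$
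In particular, $\langle\rho^2\rangle\le2\mathcal B$.

Fix a level $\tau\in(u^*,1)$. Let $q=\max\{z:F(z)\le\tau\}$. Let $y$ be the smallest positive element of $\mathcal G$ with $y\ge\Delta'(\tau)$, so that $y\le2$. Let $\mathcal A$ consist of the threshold bets with $s=1$, this $y$, $f=f_J$ and $\theta\in[q,q+1/(MT)]$. Then $\log(1/\pi(\mathcal A))\le CH'$, where $H'=H_J+\log M$.

For every bet in $\mathcal A$, the indicator $\iota_t=\mathbb I\{Q_t-f_J>\theta\}$ satisfies
$$\mathbb I\{\tilde u_t>\tau+1/T\}\le\iota_t\le\mathbb I\{\tilde u_t>\tau\}.$$
Therefore
$$\iota_t\psi_t\bar Y_t\ge(\tilde u_t-\tau)_+-\frac1T-(u_t-\tau)_+-|\rho_t|\,\mathbb I\{\tilde u_t>\tau\}.$$
Apply Lemma 4 and divide by $y/(32L)$. This gives
$$\big\langle(\tilde u-\tau)_+-(u-\tau)_+\big\rangle\le\Big\langle\Big(|\rho|+\frac{\Delta'(\tau)}{8L}\Big)\mathbb I\{\tilde u>\tau\}\Big\rangle+\frac{CLH'}{\max\{\Delta'(\tau),1/T\}}.$$

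Integrate this inequality over $(u^*,1)$ against $\psi''(\tau)\,d\tau=d\Delta'(\tau)$. For $x\ge u^*$, the functions
$$(x-\tau)_+,\qquad\mathbb I\{x>\tau\},\qquad\Delta'(\tau)\mathbb I\{x>\tau\}$$
integrate to $\Delta(x)$, $\Delta'(x)$ and $\Delta'(x)^2/2$, respectively. For $x<u^*$ they vanish. The last term of the inequality integrates to at most $CLH'\log T$.

The bets with $s=-1$ give the mirror inequality for $\tau\in(0,u^*)$. Adding the two integrals,
$$\langle\Delta(\tilde u)\rangle\le\langle\Delta(u)\rangle+\Big\langle|\rho|\,|\Delta'(\tilde u)|+\frac{\Delta'(\tilde u)^2}{16L}\Big\rangle+CL\mathcal B.$$
Since $0\le\Delta''\le L$ and $\Delta(u^*)=\Delta'(u^*)=0$, we have $(\Delta')^2\le2L\Delta$. Also $|\rho||\Delta'|\le(\Delta')^2/(16L)+4L\rho^2$. So the middle term is at most $\frac14\langle\Delta(\tilde u)\rangle+CL\mathcal B$, and
$$\langle\Delta(\tilde u)\rangle\le\tfrac43\langle\Delta(u)\rangle+CL\mathcal B.$$
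Finally, Taylor's formula and $(\Delta')^2\le2L\Delta$ give $\Delta(F(z_t))\le2\Delta(\tilde u_t)+LM^2\zeta_t^2$. Together with (10), this shows that $G^*\langle\Delta(F(z))\rangle\le CL\mathcal B$. Now (5) yields $R_T\le CnL\mathcal B$. ∎

**Corollary 1.** *In each of the four kinds of market, Algorithm 1 can be tuned to have regret (1). In a stationary market with $n\ge4$, it can be tuned to have*
$$R_T\le Cn^{3/2}\big(\sqrt{T\log T}+\log M\log T\big).$$

*Proof.* For $1/(MT)\le\varepsilon\le1$, each kind of market has a uniform $\varepsilon$-cover whose size has logarithm $O_\alpha(D\varepsilon^{-\alpha}\log(MT))$:

- In a stationary or linear market, round the parameter and clip the predictions to $[0,1]$.
- In a Lipschitz market, use functions that are constant on the cells of a grid and take rounded values.
- In a drifting market, start a new segment whenever $m_t$ differs by more than $\varepsilon/2$ from its value at the start of the current segment. This happens at most $D(2/\varepsilon)^\alpha$ times. Record the starting times and the rounded starting values.

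We may assume $\kappa\le T$, since $R_T\le nT$. Set
$$r=(D/T)^{\frac1{6+\alpha}},\qquad r'=\big(D/(M^2T)\big)^{\frac1{2+\alpha}},\qquad\lambda=\tfrac12\max\{r^2,(\kappa/T)^{1/4}\}.$$
Let $\varepsilon_j=2^{-j}r$, and let $J$ be the first index with $\varepsilon_J\le r'$. Then $1\le J=O(\log(MT))$, and we can take $H_j=\widetilde O(D\varepsilon_j^{-\alpha})$.

Note that $Dr^{-\alpha}=Tr^6$ and $D(r')^{-\alpha}=M^2T(r')^2$. Hence the first four terms of $\mathcal B$ are $\widetilde O(\sqrt{\kappa T}+Tr^4)$. The quantity $\sqrt{TD}\,\varepsilon^{1-\alpha/2}$ is monotone in $\varepsilon$. It equals $Tr^4$ at $r$ and $MT(r')^2$ at $r'$. So the remaining terms are $\widetilde O(Tr^4+M^2T(r')^2)$, which proves (1).

For the last claim, take $J=1$, $\varepsilon_0=1/T$, $\varepsilon_1=1/(MT)$ and $\lambda=\frac12((\log T)/T)^{1/4}$. ∎

**Remark 1 (Changing noise).** Suppose that the noise in round $t$ has its own zero-mean law $F_t$, with density at most $M$.

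If $n\le3$, then $z^*=0$ in every round. Steps 1–3 then hold unchanged, provided that $u^*=F_t(0)$ does not depend on $t$. This covers arbitrary symmetric noise laws, and rescalings of a single law.

If $n\ge4$, some restriction is necessary. Take a zero-mean law with positive density on $[-1/2,1/2]$ and nonzero median. By (2) and (4), its unique optimal offset is nonzero. In each round, use this law or its reflection according to a fair coin. The regret is then linear, even with full feedback and with $m_t=1/2$ known.

### 3.2 Lower Bound

We use a two-point argument in which information is paid for with regret. Consider a block of $N$ consecutive rounds whose valuations are i.i.d. with density $h_s$, where $s=\pm1$. The rounds before the block do not depend on $s$.

Let $\ell_s(p)$ be the one-round regret of price $p$ under $h_s$. Let $\mathrm{KL}_s(p)$ be the Kullback–Leibler divergence from the law of one round's feedback under $h_s$ to its law under $\bar h=(h_++h_-)/2$. For either kind of feedback, data processing and the $\chi^2$ bound give
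$$\mathrm{KL}_s(p)\le n\int\frac{(h_+-h_-)^2}{2(h_++h_-)}\le n\int\big(\sqrt{h_+}-\sqrt{h_-}\big)^2.\tag{11}$$

**Lemma 5.** *Suppose that $\ell_s(p)\ge\gamma$ whenever $s(p-1/2)\le0$, and that $\mathrm{KL}_s(p)\le\omega\,(\gamma+\ell_s(p))$ for all $s$ and $p$. If $\omega N\gamma\le1/16$, then the regret of any algorithm in the block, averaged over $s$, is at least $N\gamma/4$.*

*Proof.* We may assume that the regret in the block is at most $N\gamma$ for both signs. By the chain rule, the law of the history under $h_s$ has divergence at most $2\omega N\gamma\le1/8$ from its law under $\bar h$. By Pinsker's inequality and the triangle inequality, the laws under $h_+$ and $h_-$ are within total variation distance $1/2$. Hence $\mathbb P_+[P_t\le1/2]+\mathbb P_-[P_t>1/2]\ge1/2$ in every round of the block. ∎

**Theorem 3.** *Let $M\ge4$. Every algorithm with $n$-bit feedback satisfies the following.*

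*(a) If $T\ge\kappa^3$, then $R_T\ge c\sqrt{\kappa T}$ in some stationary market.*

*Next, let $1\le S\le T$. Consider $S$ consecutive blocks of $N=\lfloor T/S\rfloor$ rounds, with market value $1/2+s_i\varepsilon$ on block $i$ and with contexts that do not depend on the signs $s_i$.*

*(b) If $\varepsilon\le c(nN)^{-1/6}$, then $R_T\ge cnT\varepsilon^4$ for some noise law and some signs.*

*(c) If $\varepsilon\le c(nN)^{-1/2}$, then $R_T\ge cnT\varepsilon^2$ for some noise law and some signs. This holds even with full feedback.*

*Proof.* (a) Let $\varepsilon=c(\kappa T)^{-1/4}\le1/(4\kappa)$. On $[0,1]$, define
$$h_s=\frac12+\frac\kappa2\,\mathbb I_{[\frac12-\frac1{2\kappa},\,\frac12+\frac1{2\kappa}]}+s\varepsilon\big(\mathbb I_{(1/8,1/4]}-\mathbb I_{[0,1/8]}\big).$$
This density takes values in $[1/4,M]$. Its median is $1/2$, and its mean is $\mu_s=1/2+s\varepsilon/64$. By (2), the optimal price $p_s$ lies between the two.

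If $n\le3$, then $p_s=\mu_s$. If $n\ge4$, the distribution function is the identity on $[1/4,1]$, so (2) gives $|\mu_s-p_s|\le L|p_s-1/2|$. In both cases,
$$s(p_s-1/2)\ge\frac\varepsilon{64(1+L)}.$$
By (4), a price on the wrong side of $1/2$ loses at least $\frac{n\kappa}4(p_s-1/2)^2\ge\gamma:=c\kappa\varepsilon^2$.

For $p\ge1/4$, the two distribution functions agree, so $\mathrm{KL}_s(p)=0$. For $p<1/4$, (11) gives $\mathrm{KL}_s(p)\le Cn\varepsilon^2$, while (4) gives $\ell_s(p)\ge cn$. So Lemma 5 applies with $N=T$ and $\omega=C\varepsilon^2$, once the constant in $\varepsilon$ is small. The regret is at least $T\gamma/4\ge c\sqrt{\kappa T}$.

(b) Take the noise density proportional to $y^2(1-16y^2)_+^2$. It is symmetric and bounded by $4$, and its square root is Lipschitz. By symmetry, $z^*=0$ solves (2).

Fix a block with sign $s$, and let $z=p-1/2-s\varepsilon$. By (4), $\ell_s(p)\ge cnz^4$, so we can take $\gamma=cn\varepsilon^4$. We claim that
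$$\mathrm{KL}_s(p)\le Cn\varepsilon^2(\varepsilon^4+z^4).$$
For $|z|>1/8$, this follows from (11). For $|z|\le1/8$ and $\varepsilon\le1/64$, the two selling probabilities $F(z)$ and $F(z+2s\varepsilon)$ lie in $[c,1-c]$. They differ by at most $C\varepsilon(\varepsilon^2+z^2)$, and the claim follows from the $\chi^2$ bound for Bernoulli variables.

Hence Lemma 5 applies with $\omega=C\varepsilon^2$ whenever $nN\varepsilon^6$ is small enough. Draw the signs independently and uniformly, sum over the blocks, and use $SN\ge T/2$.

(c) Take the noise density proportional to $(1-16y^2)_+^2$, which has the same three properties. Now (4) gives $\ell_s(p)\ge cnz^2$, and (11) gives $\mathrm{KL}_s(p)\le Cn\varepsilon^2$ even under full feedback. Apply Lemma 5 with $\gamma=cn\varepsilon^2$ and $\omega=C$, and sum as in (b). ∎

**Corollary 2.** *Let $M\ge4$ and $T\ge\kappa^3$. In each of the four kinds of market, the minimax regret under $n$-bit feedback is at least*
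$$c_n\Big(\sqrt{\kappa T}+T(D/T)^{\frac4{6+\alpha}}+T(D/T)^{\frac2{2+\alpha}}\Big),$$
*where $c_n>0$ depends only on $n$. The last term is a lower bound under full feedback as well.*

*Proof.* Every kind of market contains the stationary ones, so Theorem 3(a) gives the first term.

For the other two, let $r=(D/T)^{1/(i+\alpha)}$ with $i=6$ or $i=2$. Take $S=\lceil Dr^{-\alpha}\rceil=\lceil Tr^i\rceil$ blocks and $\varepsilon=cr/\sqrt n\le r/2$. Since $N\le r^{-i}$, part (b) or (c) applies and gives the required bound. Leftover rounds repeat the last context and market value.

It remains to check that all sign patterns are admissible. In a stationary market, $S=1$. In a linear market, $S=d$, and the contexts are the basis vectors. In a Lipschitz market, the contexts are $S$ distinct points of a grid of mesh $r$. In a drifting market, $(S-1)(2\varepsilon)^\alpha\le D$. ∎

## 4 Beyond Bounded Densities

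In this section the market is stationary. We shift the argument of $F,A,B,\Gamma,G$ by the market value, so that they are functions of the price. Thus $A(p)=\int_p^1(1-F)$ and $B(p)=\int_0^pF$.

### 4.1 The Full Feedback Case

With two traders, the minimax regret is $\Omega(M\log T)$ whenever $T\ge CM^4$ [1, Theorem 3]. Over all atomless distributions it is therefore $\Omega(T^{1/4})$. Four traders reduce it to a logarithm.

**Theorem 4.** *For $n\ge4$, there is a full-feedback algorithm with $R_T\le Cn\log T$ for every atomless distribution of valuations on $[0,1]$.*

*Proof.* Post any price in round 1. In round $t\ge2$, let $u_t$ be the output of the target learner, and define
$$\Phi_t(p)=F(p)-u_t-\frac1L\big(\beta_+'(u_t)A(p)+\beta_-'(u_t)B(p)\big).$$
Let $\hat\Phi_t$ be the same expression computed from the empirical distribution function $\hat F$ of the $N=n(t-1)$ past valuations. By Lemma 1(2), almost surely $\hat\Phi_t$ is nondecreasing, has jumps of size $1/N$, and satisfies $\hat\Phi_t(0)\le0\le\hat\Phi_t(1)$.

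Post the smallest $P_t$ with $\hat\Phi_t(P_t)\ge0$. Then draw a uniform $U_t\in[0,1]$ and give the target learner the pair
$$\big(\mathbb I\{P_t<U_t<V_{t,1}\},\ \mathbb I\{V_{t,1}\le U_t\le P_t\}\big).$$
Its conditional mean is $(A(P_t),B(P_t))$.

Since $|\partial_u^2\Gamma|\le L$, Taylor's formula and completing the square give
$$\Gamma(u_t,p)-G(p)\le\partial_u\Gamma(u_t,p)\,(u_t-F(p))+\frac L2(u_t-F(p))^2\le\frac L2\Phi_t(p)^2.$$
By (3), $G^*\le\Gamma(u^*,p)$ for every $p$. Therefore
$$G^*-G(P_t)\le\big[\Gamma(u^*,P_t)-\Gamma(u_t,P_t)\big]+\frac L2\Phi_t(P_t)^2.$$
By Lemma 3, the bracketed terms sum to at most $C\log T$ in expectation.

For the last term, $|\Phi_t(P_t)|\le1/N+2\|\hat F-F\|_\infty$. The DKW inequality [22] states that $\mathbb P[\|\hat F-F\|_\infty>x]\le2e^{-2Nx^2}$. Hence $\mathbb E\,\Phi_t(P_t)^2\le C/N$. Summing over $t$ and multiplying by $n$ gives $R_T\le n+Cn\log T+CL\log T$. ∎

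### 4.2 The $n$-Bit Feedback Case

Under $n$-bit feedback, the logarithm of $M$ in Corollary 1 cannot be removed. The broker must find a price that splits a narrow cluster of traders.

**Theorem 5.** *For $n\ge4$, there are $c_n,M_n>0$ such that, for all $M\ge M_n$, every algorithm with $n$-bit feedback has $R_T\ge c_n\min\{T,\log M\}$ in some stationary market.*

*Proof.* Fix $\delta\in(0,1/8]$ and let $M\ge1/\delta$. Let $\theta$ range over at least $\delta M/2$ points of $[1/2-\delta,1/2+\delta]$, spaced $3/M$ apart. Under instance $\theta$, half of the mass is uniform on $[0,1/4]\cup[3/4,1]$. The other half is uniform on $E_\theta=[\theta-1/M,\theta+1/M]$.

Both $A(\theta)$ and $B(\theta)$ are within $\delta$ of $3/32$, and $F(\theta)=1/2$. Thus $G^*\ge(3/32-\delta)/\psi(1/2)$.

If $p\notin E_\theta$, then $u=F(p)\notin(1/4,3/4)$. The function $\Gamma(u,\cdot)$ has derivative $(F-u)/\psi(u)$, so it is minimized at $p$. Hence
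$$G(p)\le\Gamma(u,\theta)\le(3/32+\delta)/\psi(1/4).$$
Since $\psi(1/4)>\psi(1/2)$, we can choose $\delta$, depending only on $n$, so that every price outside $E_\theta$ loses at least $c_n$.

Generate each bit by comparing $F(P_t)$ with an independent uniform variable. Fix these variables and the algorithm's randomness. While the prices miss $E_\theta$, the feedback depends on $\theta$ only through the side of $E_\theta$ on which each price falls. So, over the first $t$ rounds, the prices up to and including the first hit lie in a set of fewer than $2^t$ points that does not depend on $\theta$. The intervals $E_\theta$ are disjoint. If $2^t\le\delta M/4$, at least half of the instances therefore have no hit by round $t$. Averaging proves the theorem. ∎

## 5 Conclusions and Open Problems

We determined the minimax regret of brokerage, up to logarithmic factors, for every fixed number of traders and for stationary, contextual and drifting market values. The rates come from treating the selling probability as a decision variable separate from the price. It can be learned once for all contexts, and from four traders on, the cost of learning it does not depend on the density.

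Three questions remain. First, we have not determined the optimal dependence on $n$, or on $M$ when $\alpha>0$. Second, Algorithm 1 enumerates covers, so it is not efficient in high dimension, and a polynomial-time algorithm with the same regret in linear markets would be valuable. Third, our tuning uses $(D,\alpha)$, and we do not know the cost of adapting to these parameters.

## A Proof of the Rationing Lemma

The function $\phi(u)/(u(1-u))$ is a polynomial. It is symmetric about $1/2$, positive on $[0,1]$, and equal to $n$ at both endpoints. So $\psi$ is smooth and symmetric, with $\psi(0)=\psi(1)=1$. Since $\phi(u)\le n\min(u,1-u)$, we have $\psi(u)\ge\max(u,1-u)$.

**Derivatives of the service probabilities.** Let $k=\lfloor n/2\rfloor$ and $g(j)=\min(j,n-j)$. For $K\sim\mathrm{Bin}(n-2,u)$,
$$\phi''(u)=n(n-1)\,\mathbb E\big[g(K+2)-2g(K+1)+g(K)\big].$$
If $n=2k$, the second difference is $-2$ at $K=k-1$ and zero elsewhere. If $n=2k+1$, it is $-1$ at $K\in\{k-1,k\}$ and zero elsewhere. Both cases give
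$$\phi''(u)=-nk\binom{2k}k\big(u(1-u)\big)^{k-1}.$$
Let $q(u)=\mathbb P[\mathrm{Bin}(2k,u)\ge k+1]$. Then $q'(u)=k\binom{2k}ku^k(1-u)^{k-1}$, so $(\phi-u\phi')'=nq'$. Both $\phi-u\phi'$ and $q$ vanish at $0$, so $\phi-u\phi'=nq$. Since $\beta_-=\phi/(nu)$ and $\beta_+(u)=\beta_-(1-u)$,
$$\beta_-'(u)=-\frac{q(u)}{u^2},\qquad\beta_+'(u)=\frac{q(1-u)}{(1-u)^2}.\tag{12}$$
If $k=1$, then $q(u)=u^2$, so $\beta_-(u)=1-u$ and $\psi\equiv1$. This proves the lemma for $n\le3$. Assume $k\ge2$ from now on.

**Part 2.** Markov's inequality, applied to the second and third factorial moments of $\mathrm{Bin}(2k,u)$, gives $q(u)\le4u^2$ and $q(u)\le8u^3$. Also
$$\frac{q'(u)}{u^2}\le k\binom{2k}k4^{-(k-2)}\le16\sqrt k.$$
Hence $0\le-\beta_-'\le4$ and $|\beta_-''|=|2q/u^3-q'/u^2|\le16\sqrt k$. The bounds for $\beta_+$ follow by symmetry.

**Part 3.** Let $x=u/(1-u)$ and $P(x)=\sum_{i=0}^{k-1}c_ix^i$, where $c_i=\binom{2k}{k+1+i}$. Then $q(u)=u^{k+1}(1-u)^{k-1}P(x)$. By (12), on $(0,1)$,
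$$\varrho(u):=-\frac{\beta_-'(u)}{\beta_+'(u)}=\frac{P(x)}{P(1/x)}.$$
Put $\mu(x)=xP'(x)/P(x)\ge0$. We have $c_1/c_0=(k-1)/(k+2)\ge1/4$. So for $x\ge1$,
$$\mu(x)\ge1-\frac{c_0}{P(x)}\ge\frac{c_1}{c_0+c_1}\ge\frac15.$$
One of $x$ and $1/x$ is at least $1$, and therefore
$$(\log\varrho)'(u)=\frac{\mu(x)+\mu(1/x)}{u(1-u)}\ge\frac45.\tag{13}$$

The curve $u\mapsto(e^{\beta_+(u)/10},e^{\beta_-(u)/10})$ has a strictly increasing first coordinate. Its slope is $-\varrho\,e^{(\beta_--\beta_+)/10}$. By (13) and Part 2, the logarithm of the absolute slope has derivative at least $4/5-8/10=0$. So the curve is the graph of a concave function. Choose $u$ to match the $\pi$-average of the first coordinate. Jensen's inequality then gives the inequality for the second coordinate.

**Part 1.** Differentiating the definitions of $\beta_\pm$ gives
$$\varrho=\frac{\psi+(1-u)\psi'}{\psi-u\psi'},\qquad\varrho'=\frac{\psi\,\psi''}{(\psi-u\psi')^2}.$$
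By (13), $\psi''>0$ on $(0,1)$. Convexity and the endpoint values give $\psi\le1$. The bound $\psi(u)\ge\max(u,1-u)$ gives $\psi'(0)\ge-1$ and $\psi'(1)\le1$, so $|\psi'|\le1$.

Finally, $h=1/\psi=\beta_++\beta_-$ satisfies $h\ge1$, $|h'|\le4$ and $|h''|\le32\sqrt k$. Thus
$$\psi''=\frac{2(h')^2}{h^3}-\frac{h''}{h^2}\le32+32\sqrt k\le L.\qquad∎$$
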